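# A Short Consistency Proof for the Extended Fisher Information Criterion

Claude

*Autonomous unpublished manuscript*

#### Abstract

The extended Fisher information criterion of Owrang and Jansson selects a sparse linear regression model when the regressors far outnumber the measurements. Their main theorem states that, above an explicit penalty level, it finds the true model with probability one as the number of measurements grows. We give a short, elementary proof. One deterministic inequality compares every competing model with the true one, without separating overfitted from misfitted models. The Chi-square moment generating function and a union bound then complete the argument. We keep the original assumptions and penalty threshold, obtain a rate for the error probability, and allow the model sizes to grow at any sublinear rate. Consistency under vanishing noise follows from the same inequality.

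*Index Terms*—Model selection, subset selection, high-dimensional regression, Fisher information, strong consistency

## I. Introduction

A model selection criterion is consistent if it identifies the model that generated the data as the number of measurements, $m$, grows, or as the noise level, $\sigma$, vanishes. When the number of regressors, $N$, is much larger than $m$, the penalty has to account for the number of competing subsets. The extended Bayesian information criterion (EBIC) does so and is consistent as $m\to\infty$ [1], [2]. The extended Fisher information criterion (EFIC) of Owrang and Jansson [3] also retains the determinant of the Fisher information, which makes it consistent in both regimes. A scale-invariant relative of EFIC is studied in [4].

The main result of [3] is its Theorem 2, on almost sure consistency as $m\to\infty$. Its proof treats overfitted and misfitted models separately. It relies on extreme value theory, a comparison of dependent and independent Chi-square maxima, a maximal inequality for a Gaussian cross term, and an asymptotic expansion of the determinant. We know of no other proof of this theorem. The analyses of related criteria in [2], [4], [5] also divide the competitors into two or three classes.

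In this paper, we prove the theorem without this division and without these tools. To each competitor we attach one ratio of noise energies, formed from its intersection and its union with the true model. This ratio controls both the spurious gain from false variables and the extent to which noise can hide missed ones. The whole proof consists of Lemma 1, Section III-C and a short tail bound in the Appendix. No result of [3] is assumed.

Several ingredients are borrowed. Passing through the union with the true model is a standard device; see, e.g., [6]. Counting models by their disagreement with the truth, and weighing that count against a logarithmic signal gain, follow [7], [8]. Residual ratios are used for model selection in [9]. The tail bound is a version of a calculation of Dasgupta and Gupta [10]. Our contribution is Lemma 1 and the resulting proof.

The following notation is used throughout.

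| Symbol | Meaning |
| :---: | :--- |
| $\mathcal S$ | the support of the true model |
| $\mathbf A_{\mathcal I}$ | the matrix with columns $\mathbf a_i$, $i\in\mathcal I$ |
| $\boldsymbol\Pi_{\mathcal I}$, $\boldsymbol\Pi_{\mathcal I}^\perp$ | the orthogonal projections onto the range of $\mathbf A_{\mathcal I}$ and its orthogonal complement |
| $R_{\mathcal I}$ | the residual energy $\lVert\boldsymbol\Pi_{\mathcal I}^\perp\mathbf y\rVert_2^2$ |
| $G_{\mathcal I}$ | $\det(\mathbf A_{\mathcal I}^T\mathbf A_{\mathcal I})$, with $G_\emptyset=1$ |

## II. The Model Selection Problem

### A. The Linear Model and EFIC

We observe

$$
\mathbf y=\mathbf A_{\mathcal S}\mathbf x_{\mathcal S}+\sigma\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I_m),
$$

where $\mathbf A\in\mathbb R^{m\times N}$ is known, $N=m^d$ for a constant $d>1$, and $\sigma>0$. The candidates form the family $\mathcal J$ of all subsets of $\{1,\dots,N\}$ with at most $K$ elements, and $\mathcal S\in\mathcal J$. For a constant $c$, the EFIC estimate $\hat{\mathcal I}$ minimizes

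$$
g(\mathcal I)=(m-|\mathcal I|-2)\ln R_{\mathcal I}+\ln G_{\mathcal I}+|\mathcal I|\ln p,\qquad p=m^{1+2cd},\tag{1}
$$

over $\mathcal J$. We write $\hat{\mathcal I}=\mathcal S$ when $\mathcal S$ is the unique minimizer.

In [3], $K\ll m$ and the nonzero coefficients are treated as constants. We only require $m\ge 2K+3$, together with $K=\mathrm o(m)$ when $m\to\infty$, and

$$
|x_j|\ge\xi\quad\text{for all } j\in\mathcal S,
$$

where $\xi>0$ is a constant. Subject to this, $K$, $\mathcal S$ and $\mathbf x_{\mathcal S}$ may vary with $m$.

### B. Identifiability

The *restricted eigenvalue property* of [3] requires that, once the columns are normalized, the Gram matrix of any set of at most $2K$ columns has no eigenvalue below

$$
\lambda=C_{\min}/\ln m,
$$

where $C_{\min}>0$ is a constant. Equivalently, the columns are nonzero and $\|\mathbf A_{\mathcal U}\mathbf z\|_2^2\ge\lambda\sum_{j\in\mathcal U}z_j^2\|\mathbf a_j\|_2^2$ for all $\mathbf z$ and all $|\mathcal U|\le2K$.

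If $\mathcal I\subseteq\mathcal U$, applying $\boldsymbol\Pi_{\mathcal I}^\perp$ to $\mathbf A_{\mathcal U}\mathbf z$ changes only the coefficients indexed by $\mathcal I$. Hence

$$
\|\boldsymbol\Pi_{\mathcal I}^\perp\mathbf A_{\mathcal U}\mathbf z\|_2^2\ge\lambda\sum_{j\in\mathcal U\setminus\mathcal I}z_j^2\|\mathbf a_j\|_2^2.\tag{2}
$$

The same observation underlies [3, Lemma 4-(i)].

## III. Consistency Analysis of EFIC

For $\mathcal I\in\mathcal J$, let $f=|\mathcal I\setminus\mathcal S|$ count its false variables and $r=|\mathcal S\setminus\mathcal I|$ its missed variables, and put $\ell=f+r$. Define

$$
X_{\mathcal I}=\ln\frac{\|\boldsymbol\Pi_{\mathcal I\cap\mathcal S}^\perp\boldsymbol\epsilon\|_2^2}{\|\boldsymbol\Pi_{\mathcal I\cup\mathcal S}^\perp\boldsymbol\epsilon\|_2^2}\ \ge 0 .
$$

We discard the null event on which one of the denominators vanishes.

### A. A Deterministic Lower Bound

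With $w=\min_i\|\mathbf a_i\|_2$, set

$$
\alpha=\frac{p\lambda w^2}{\sigma^2\|\boldsymbol\epsilon\|_2^2},\qquad
\beta=\frac{2p}{\lambda\xi^2},\qquad
\rho=\frac{\lambda\xi^2w^2}{2\sigma^2\|\boldsymbol\epsilon\|_2^2}.
$$

**Lemma 1.** *Assume the restricted eigenvalue property. For every $\mathcal I\in\mathcal J$ and every $h\in[0,\,m-2K-2]$,*

$$
g(\mathcal I)-g(\mathcal S)\ \ge\ f\ln\alpha+\big[h\ln(1+r\rho)-r\ln\beta\big]-(m+h)X_{\mathcal I}.\tag{3}
$$

The three terms account for the false variables, the missed variables and the noise, respectively.

*Proof.* Write $\mathcal U=\mathcal I\cup\mathcal S$, $X=X_{\mathcal I}$ and $Y=\ln(R_{\mathcal I}/R_{\mathcal U})\ge0$. Since $\mathcal S\subseteq\mathcal U$, we have $R_{\mathcal U}=\sigma^2\|\boldsymbol\Pi_{\mathcal U}^\perp\boldsymbol\epsilon\|_2^2\le\sigma^2\|\boldsymbol\epsilon\|_2^2$. Since both $\mathcal S$ and $\mathcal I$ contain $\mathcal I\cap\mathcal S$,

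$$
R_{\mathcal S}=\sigma^2\|\boldsymbol\Pi_{\mathcal S}^\perp\boldsymbol\epsilon\|_2^2\le R_{\mathcal U}e^X,\qquad
\sigma^2\|\boldsymbol\Pi_{\mathcal I}^\perp\boldsymbol\epsilon\|_2^2\le R_{\mathcal U}e^X.\tag{4}
$$

The part of the signal that $\mathcal I$ misses is

$$
\boldsymbol\Pi_{\mathcal I}^\perp\mathbf A_{\mathcal S}\mathbf x_{\mathcal S}
=(\boldsymbol\Pi_{\mathcal U}-\boldsymbol\Pi_{\mathcal I})\mathbf y-\sigma(\boldsymbol\Pi_{\mathcal U}-\boldsymbol\Pi_{\mathcal I})\boldsymbol\epsilon .
$$

By Pythagoras' theorem and (4), the two vectors on the right have squared norms $R_{\mathcal U}(e^Y-1)$ and at most $R_{\mathcal U}(e^X-1)$. Thus (2) and $\|\mathbf u-\mathbf v\|_2^2\le2\|\mathbf u\|_2^2+2\|\mathbf v\|_2^2$ give

$$
\lambda\xi^2\sum_{j\in\mathcal S\setminus\mathcal I}\|\mathbf a_j\|_2^2
\le2R_{\mathcal U}(e^X+e^Y-2)\le2R_{\mathcal U}(e^{X+Y}-1).\tag{5}
$$

Appending a column $\mathbf a_j$ multiplies a Gram determinant by the squared distance from $\mathbf a_j$ to the span of the previous columns. For columns within $\mathcal U$, this factor lies between $\lambda w^2$ and $\|\mathbf a_j\|_2^2$ by (2). Building $\mathcal U$ once from $\mathcal S$ and once from $\mathcal I$, and bounding each missed column by (5), we get

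$$
G_{\mathcal S}\,(\lambda w^2)^f\le G_{\mathcal U}\le G_{\mathcal I}\left(\frac{2R_{\mathcal U}e^{X+Y}}{\lambda\xi^2}\right)^{r}.\tag{6}
$$

Now insert $R_{\mathcal I}=R_{\mathcal U}e^Y$, the first bound in (4), and (6) into (1). Using $|\mathcal I|+r=|\mathcal S|+f=|\mathcal U|$, we obtain

$$
\begin{aligned}
g(\mathcal I)-g(\mathcal S)
&\ge f\ln\frac{p\lambda w^2}{R_{\mathcal U}}-r\ln\beta+(m-|\mathcal U|-2)Y-(m-|\mathcal S|+r-2)X\\
&\ge f\ln\alpha-r\ln\beta+hY-mX,
\end{aligned}
$$

where the second line uses $|\mathcal U|\le 2K$ and $r\le|\mathcal S|$. Finally, the left-hand side of (5) is at least $r\lambda\xi^2w^2$, so $Y\ge\ln(1+r\rho)-X$. This proves (3). ∎

### B. Consistency as $\sigma\to0$

Lemma 1 immediately yields [3, Theorem 1].

**Theorem 1.** *Fix $m$, $\mathbf A$ and $\mathbf x_{\mathcal S}$, and assume the restricted eigenvalue property. Then $\Pr\{\hat{\mathcal I}=\mathcal S\}\to1$ as $\sigma\to0$.*

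*Proof.* Fix $\boldsymbol\epsilon$ and take $h=1$. As $\sigma\to0$, both $\alpha$ and $\rho$ tend to infinity, while $\beta$ and $X_{\mathcal I}$ do not change. The right-hand side of (3) therefore tends to infinity for each of the finitely many $\mathcal I\ne\mathcal S$. So, almost surely, $\hat{\mathcal I}=\mathcal S$ for all small $\sigma$, which implies the claim. ∎

### C. Consistency as $m\to\infty$

The last assertion of the next theorem is [3, Theorem 2].

**Theorem 2.** *Fix $\sigma>0$ and let $K=\mathrm o(m)$. Assume the restricted eigenvalue property, and let $\min_i\|\mathbf a_i\|_2^2=\Omega(m^a)$ for a constant $a>0$. If $\gamma>0$ and*

$$
c>1-\frac a{2d}+\frac\gamma d,\tag{7}
$$

*then $\Pr\{\hat{\mathcal I}\ne\mathcal S\}=\mathrm O(m^{-\gamma})$. In particular, if*

$$
c>1-\frac a{2d}+\frac1d,\tag{8}
$$

*then, with probability one, $\hat{\mathcal I}=\mathcal S$ for all sufficiently large $m$.*

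*Proof.* Put $\kappa=a+2cd$, so that (7) reads $\kappa>2(d+\gamma)$. Fix $\eta\in(0,1/4]$ small enough that

$$
(1-\eta)^3\kappa\ge2(d+\gamma),\qquad a/\eta-(1+2cd)\ge\kappa.\tag{9}
$$

Let $m\ge4$ be large enough that $K\le\eta^2m$. Then $m-2K\ge(1-\eta)m$, and $h=\eta m$ is admissible in Lemma 1. Consider the event

$$
E:\qquad\|\boldsymbol\epsilon\|_2^2\le2m\quad\text{and}\quad mX_{\mathcal I}\le(1-\eta)\kappa\,\ell\ln m\ \text{ for all }\mathcal I\in\mathcal J\setminus\{\mathcal S\}.
$$

*The probability of $E$:* By Lemma 2 in the Appendix and (9), a given $\mathcal I$ violates its bound with probability at most

$$
\eta^{-\ell/2}m^{-(1-\eta)^3\kappa\ell/2}\le\big(\eta^{-1/2}m^{-d-\gamma}\big)^\ell .
$$

A model is determined by the $\ell$ indices at which it differs from $\mathcal S$, so at most $N^\ell=m^{d\ell}$ models have a given $\ell$. Hence

$$
\Pr\{E^c\}\le(2/e)^{m/2}+\sum_{\ell\ge1}\big(\eta^{-1/2}m^{-\gamma}\big)^\ell=\mathrm O(m^{-\gamma}).
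$$

*The criterion on $E$:* Below, the $\mathrm o(1)$ terms depend on neither $\mathcal I$ nor $\boldsymbol\epsilon$. Since $\lambda=C_{\min}/\ln m$, $w^2=\Omega(m^a)$ and $\|\boldsymbol\epsilon\|_2^2\le2m$,

$$
\alpha\ge m^{\kappa-\mathrm o(1)},\qquad\beta=m^{1+2cd+\mathrm o(1)},\qquad m\rho\ge m^{a-\mathrm o(1)}.
$$

As $0\le r\le\eta^2m$, concavity of $t\mapsto\ln(1+t\rho)$ gives

$$
h\ln(1+r\rho)\ge\frac r\eta\ln(1+\eta^2m\rho)\ge r\Big(\frac a\eta-\mathrm o(1)\Big)\ln m .
$$

By (9), the bracket in (3) is therefore at least $r(\kappa-\mathrm o(1))\ln m$. Consequently,

$$
\begin{aligned}
g(\mathcal I)-g(\mathcal S)&\ge(f+r)\big(\kappa-\mathrm o(1)\big)\ln m-(1+\eta)(1-\eta)\kappa\,\ell\ln m\\
&=\big(\eta^2\kappa-\mathrm o(1)\big)\,\ell\ln m .
\end{aligned}
$$

For large $m$, this is positive for all $\mathcal I\ne\mathcal S$ simultaneously. Thus $\hat{\mathcal I}=\mathcal S$ on $E$, which proves the first assertion.

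If (8) holds, then (7) holds for some $\gamma>1$. The error probabilities are then summable, and the Borel–Cantelli lemma gives the second assertion. ∎

Taking $\gamma$ small gives consistency in probability whenever $c>1-a/(2d)$, which is the claim made in the remark after Theorem 2 of [3]. The proof places no upper bound on the column norms or the coefficients. It also assumes nothing about the joint law of the noise vectors for different $m$.

## IV. Comparison With Earlier Proofs

The table compares the present proof with the original one and with the elementary proof of Luo and Chen [2]. The latter already avoids extreme value theory. It concerns EBIC, however, which has no determinant term, and it establishes convergence in probability.

| | EFIC in [3] | EBIC in [2] | This paper |
| :--- | :--- | :--- | :--- |
| Classes of competitors | two | two | one |
| Noise statistics bounded uniformly over models | three | three | one |
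| Distribution theory | Gumbel limit, comparison of dependent and independent maxima, Gaussian tail | asymptotic expansion of the Chi-square tail | Chi-square moment generating function |
| Residual energy | law of large numbers | law of large numbers | $\lVert\boldsymbol\epsilon\rVert_2^2\le2m$ |
| Determinant | Gerschgorin's theorem, asymptotic expansion, monotonicity in the column norms | absent | inequality (6) |

The three statistics in [2] and [3] are the gain in fit of an overfitted model, the noise energy captured by a model, and the cross term between the noise and the missed signal. Substituting Chernoff bounds into those proofs would leave all three in place, along with the two cases. The reduction here has three sources.

1. The logarithm of the residual ratio is bounded directly. It is never linearized, so no uniform lower bound on the residuals is needed.
2. The missed signal lies in the range of $\boldsymbol\Pi_{\mathcal U}-\boldsymbol\Pi_{\mathcal I}$, where $X_{\mathcal I}$ already controls the noise. The cross term therefore needs no estimate of its own.
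3. Inequality (5) is used in both directions. It bounds the loss of fit from below and the norms of the missed columns from above, so arbitrarily large columns need no separate argument.

## V. Conclusion

Both consistency theorems for EFIC follow from the finite-sample inequality (3). As $m\to\infty$, it shows that each false or missed variable raises the criterion by at least $(a+2cd-\mathrm o(1))\ln m$ before the noise term is subtracted. Outside an event of probability $\mathrm O(m^{-\gamma})$, the noise term is strictly smaller. This recovers the theorem of Owrang and Jansson with its original threshold, for all model sizes $|\mathcal S|\le K=\mathrm o(m)$.

## VI. Appendix

**Lemma 2.** *We have $\Pr\{\|\boldsymbol\epsilon\|_2^2>2m\}\le(2/e)^{m/2}$. Moreover, under the restricted eigenvalue property, for $\mathcal I\in\mathcal J\setminus\{\mathcal S\}$, $0<\eta<1$ and $t\ge0$,*

$$
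\Pr\{X_{\mathcal I}>t\}\le\eta^{-\ell/2}e^{-(1-\eta)(m-2K)t/2}.
$$

*Proof.* If $W\sim\chi_k^2$ and $u<1$, then $\mathbb E\,e^{uW/2}=(1-u)^{-k/2}$. Markov's inequality with $u=1/2$ gives the first claim.

For the second, write $e^{X_{\mathcal I}}=1+Q/V$, where

$$
Q=\|(\boldsymbol\Pi_{\mathcal I\cup\mathcal S}-\boldsymbol\Pi_{\mathcal I\cap\mathcal S})\boldsymbol\epsilon\|_2^2,\qquad
V=\|\boldsymbol\Pi_{\mathcal I\cup\mathcal S}^\perp\boldsymbol\epsilon\|_2^2 .
$$

The two projections have orthogonal ranges. Since $\mathbf A_{\mathcal I\cup\mathcal S}$ has full column rank, their ranks are $\ell$ and $\nu=m-|\mathcal I\cup\mathcal S|\ge m-2K$. Thus $Q\sim\chi_\ell^2$ and $V\sim\chi_\nu^2$ are independent. Following [10], we clear the denominator before applying Markov's inequality:

$$
\begin{aligned}
\Pr\{X_{\mathcal I}>t\}&=\Pr\{Q-(e^t-1)V>0\}\\
&\le\mathbb E\,e^{(1-\eta)(Q-(e^t-1)V)/2}
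=\eta^{-\ell/2}\big(\eta+(1-\eta)e^t\big)^{-\nu/2}.
\end{aligned}
$$

By convexity of the exponential, $\eta+(1-\eta)e^t\ge e^{(1-\eta)t}$, and the claim follows. ∎
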